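# On the Limits of Attention Rollout as a Measure of Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2025) explain position bias in deep attention networks through attention rollout, the product of the attention matrices. We determine how far such an analysis can be strengthened from rollout to the actual influence of a token on the output. In their model, with $N$ tokens and logit scale $\beta$, a middle token has rollout mass $O(e^{2\beta}/N)$ at every depth. We construct a network with $\beta=(\frac12+o(1))\ln\ln N$ in which such a token nevertheless decides the output. We then prove lower bounds on the logit scale that this requires, valid for all depths, dimensions, weights and inputs. Under the prefix mask, the constant $\frac12$ is optimal. Under the causal mask, the scale is optimal up to a factor $O((\ln\ln\ln N)^2)$. For somewhat smaller logits, the largest possible influence of position $j$ is $N^{\pm o(1)}/j$, so the bias toward early positions holds for the output itself.

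## 1 Introduction

Language models use some parts of their context more reliably than others (Liu et al., 2024). Wu et al. (2025) give an architectural account of this effect. They view the attention mask as a directed graph and show that, for bounded weights, rollout concentrates on its center nodes: the first token under the causal mask, and the prefix under the prefix mask.

Rollout treats the attention weights as fixed. A token can also act by changing these weights, and each layer can amplify the change. This makes no difference once all rollout mass has reached one token. At finite depth, however, a token with negligible rollout mass might still control the prediction. Existing sensitivity bounds do not exclude this, because their constants grow exponentially with depth. We therefore ask:

> *How large must the attention logits be before a token that rollout ignores can decide the output?*

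**Table 1.** Largest influence of the middle token on the last token, over all depths.

| Mask | Influence is $N^{-1+o(1)}$ if | Influence is $\Omega(1)$ if |
|---|---|---|
| Prefix of length $\ge N/2$ | $\beta\le\frac12\ln\ln N-\ln\ln\ln N$ | $\beta\ge\frac12\ln\ln N+\ln\ln\ln N$ |
| Causal | $\beta\le c\ln\ln N/(\ln\ln\ln N)^2$ | $\beta\ge\frac12\ln\ln N+\ln\ln\ln N$ |

**We make three contributions.**

- We construct a three-dimensional attention network that reads a bit from any position using logits of order $\ln\ln N$. Under the causal mask, a middle position carrying the bit has superpolynomially small rollout mass.
- We prove that the influence of a middle token is $O_\beta(1/N)$ uniformly in depth. The constant is roughly doubly exponential in $\beta$, and the construction shows that this is necessary.
- We show that the preference for early positions extends from rollout to influence when $\beta\le(\ln\ln N)^{1/2-\eta}$ for a fixed $\eta>0$.

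## 2 Related Work

**Rollout and position bias.** Rollout was introduced by Abnar & Zuidema (2020). Following Wu et al. (2025), Herasimchyk et al. (2026) add residual mixing and compare rollout with gradient influence empirically. Biccari et al. (2026) study rollout through Dobrushin coefficients. Chowdhury (2026) computes the influence profile for uniform attention, and Duerinckx et al. (2026) derive position bias in a kinetic model. The empirical concern that attention weights need not explain predictions goes back at least to Jain & Wallace (2019).

**Sensitivity to one token.** Hahn (2020) shows that one token changes a soft-attention output by $O(1/N)$. Barbero et al. (2024) and Xiang (2026) give position-dependent bounds. These are the closest results to ours. They allow MLPs and residual connections, which we do not, but their constants grow at least exponentially with depth. Ours do not depend on depth.

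**Sources of our tools.** The construction combines two known effects. Token clusters survive for a time exponential in $\beta$ (Geshkovski et al., 2024), and an attention update pushes a query toward the nearer of two stored patterns (Ramsauer et al., 2021). The prefix bound uses the classical Doeblin contraction, as in the rank-collapse analysis of Wu et al. (2024). The causal bound borrows two general ideas from probability: proving regularity by comparing random walks, and exploiting the cost of keeping many walks from meeting (Karlin & McGregor, 1959).

## 3 Problem Setup

**Notation.** Norms are Euclidean or spectral, and inequalities between vectors are entrywise. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### 3.1 Masked attention

Token $i$ attends to $\mathcal N_i=\{1,\dots,i\}$ under the causal mask, and to $\mathcal N_i=\{1,\dots,\max(i,K)\}$ under a prefix mask of length $K<N$. We use the single-head model of Wu et al. (2025) without positional encoding:
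$$X^{(t+1)}=A^{(t)}X^{(t)}W_V^{(t)},\qquad A^{(t)}=\operatorname{softmax}_{\mathcal N}\big(X^{(t)}W_Q^{(t)}(X^{(t)}W_K^{(t)})^\top\big).$$
Their assumptions are:

- **A1.** The matrices $W_Q^{(t)}$ and $W_K^{(t)}$ are uniformly bounded.
- **A2.** The products $V_t=W_V^{(0)}\cdots W_V^{(t-1)}$ are uniformly bounded.

The rollout after $t$ layers is $P^{(t)}=A^{(t-1)}\cdots A^{(0)}$. Suppose the input tokens have norm at most $r$, and let $y_i^t\in\mathbb R^d$ be the rows of $P^{(t)}X^{(0)}/r$. Then $X_i^{(t)}=r\,y_i^tV_t$, and
$$y_i^{t+1}=\sum_{k\in\mathcal N_i}A^{(t)}_{ik}y_k^t,\qquad A^{(t)}_{ik}\propto\exp\big(y_i^tM_t(y_k^t)^\top\big),\qquad \|y_i^t\|\le1,\quad\|M_t\|\le\beta. \tag{1}$$
Here $M_t=r^2V_tW_Q^{(t)}(V_tW_K^{(t)})^\top$, and A1–A2 give a finite **logit scale** $\beta$. Conversely, every system (1) is a network satisfying A1–A2 with $W_V^{(t)}=I$. We work with (1) from now on.

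### 3.2 Influence

**Definition 3.1 (Influence).** For $j<N$, let $\operatorname{Inf}_j(\beta,N)$ be the supremum of $\|y_N^T-\tilde y_N^T\|$ over all dimensions $d$, depths $T$, matrices with $\|M_t\|\le\beta$, and pairs of inputs in the unit ball that differ only at token $j$.

Influence is nondecreasing in $\beta$ and is at most $2$. All logits lie in $[-\beta,\beta]$, so
$$e^{-2\beta}/|\mathcal N_i|\le A_{ik}^{(t)}\le e^{2\beta}/|\mathcal N_i|\qquad(k\in\mathcal N_i). \tag{2}$$
Since $P^{(T)}_{Nj}$ is an average of entries in column $j$ of $A^{(0)}$, both masks satisfy
$$P^{(T)}_{Nj}\le e^{2\beta}/j\qquad\text{for all }T\ge1. \tag{3}$$
Rollout thus suggests that a middle token cannot matter unless $\beta=\Omega(\ln N)$.

## 4 Main Results

### 4.1 Retrieval Without Rollout: A Construction

**Theorem 4.1.** *Consider the causal mask or a prefix mask. Let $\beta,N$ exceed an absolute constant, and let $1\le T\le e^{2\beta}/(2000\beta)$. There are a network (1) with $d=3$ and an input with the following property. For every $j<N$ and $b\in\{\pm1\}$, adding $(0,\,b(-1)^j\beta^{-1/2},\,0)$ to token $j$ keeps it in the unit ball and gives*
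$$b\,(y_N^T)_1\ \ge\ \min\Big\{\frac13,\ \frac{2^T}{25N}\Big\}.$$
*If the mask is causal, $j\ge N/2$ and $T\le N/4$, then also $P^{(T)}_{Nj}\le(C/T)^T$.*

Take $\beta=\frac12\ln\ln N+\ln\ln\ln N$ and $T=\lceil\log_2N\rceil+4$, with $N$ large. The output then reveals $b$ with margin $1/3$. Under the causal mask, a middle token carrying $b$ has rollout mass $N^{-\Omega(\ln\ln N)}$.

**Where the gain comes from.** The context forms two opposite clusters, and the last token is balanced between them. The bit moves the last token by about $1/N$, and each later layer at least doubles the displacement. The final representation is an average of cluster tokens, which rollout credits. The bit only decides which cluster is used.

### 4.2 The Prefix Mask: A Sharp Threshold

**Theorem 4.2.** *For the prefix mask with $K\ge N/2$, every $\beta\ge1$ and every $j<N$,*
$$\operatorname{Inf}_j(\beta,N)\le\frac1N\exp\big(13\beta e^{2\beta}\big).$$

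Together with Theorem 4.1, this shows that for large $N$ the greatest amplification over $1/N$ is $\exp(e^{2\beta+O(\ln\beta)})$. The single exponential in (3) becomes a double exponential.

### 4.3 The Causal Mask: Nearly the Same Threshold

Theorem 4.2 holds because all tokens merge at a rate independent of $N$. This fails under the causal mask. Early tokens can remain different for a time that grows with $N$, and their differences keep arriving at later positions. A network might use this supply to amplify a signal for ever longer as $N$ grows. Our main technical result rules that out.

**Theorem 4.3.** *For the causal mask, every $\beta\ge2$ and every $j$ with $e^{-\beta}N\le j<N$,*
$$\operatorname{Inf}_j(\beta,N)\le\frac1N\exp\big(e^{C\beta\ln^2\beta}\big).$$

**Idea of the proof.** A layer can amplify only if two late tokens differ noticeably. Follow the rollout paths backward from two such tokens. In logarithmic position they resemble random walks, and walks that carry different representations cannot meet often. Many amplifying layers would produce many walks that avoid each other at many scales. Bounded logits cannot make so unlikely an event happen.

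**Corollary 4.4.** *Let $\beta^*(N)$ be the infimum of the scales at which token $\lceil N/2\rceil$ has influence at least $1/2$. For large $N$, the prefix mask with $K\ge N/2$ satisfies*
$$\big|\beta^*(N)-\tfrac12\ln\ln N\big|\le\ln\ln\ln N,$$
*and the causal mask satisfies*
$$\frac{c\ln\ln N}{(\ln\ln\ln N)^2}\le\beta^*(N)\le\tfrac12\ln\ln N+\ln\ln\ln N.$$

The upper bounds follow from Theorem 4.1. At the lower bounds, Theorems 4.2 and 4.3 give influence $N^{-1+o(1)}$.

At the price of a worse dependence on $\beta$, we can treat all positions.

**Theorem 4.5.** *For the causal mask, every $\beta\ge2$ and every $j<N$,*
$$\frac{c}{j\ln N}\le\operatorname{Inf}_j(\beta,N)\le\frac1j\Big(\frac Nj\Big)^{C/\beta}\exp\big(e^{C\beta^2\ln\beta}\big).$$

**Primacy of the output.** Fix $0<\eta<1/2$ and apply the upper bound at $\beta=(\ln\ln N)^{1/2-\eta}$. By monotonicity, $\operatorname{Inf}_j=N^{\pm o(1)}/j$ for all smaller $\beta$ as well. In this range only the first $N^{o(1)}$ context tokens can individually have constant influence, whatever the depth.

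## 5 Conclusion

The rollout analysis of Wu et al. (2025) extends to the influence of a middle token up to logit scale $(\ln\ln N)^{1-o(1)}$, and it fails at $(\frac12+o(1))\ln\ln N$. Because this scale grows so slowly, a small rollout mass is by itself weak evidence that a position is unused.

Two gaps remain. We have not removed the factor $(\ln\ln\ln N)^2$ for the causal mask, and we do not know whether the $1/j$ law holds for all positions up to the same threshold. Our upper bounds concern pure attention and do not cover residual connections, MLPs or positional encodings.

## A Auxiliary results

Define the variance seen by token $i$ at layer $t$:
$$v_i^t=\sum_kA_{ik}^{(t)}\|y_k^t-y_i^{t+1}\|^2\le1.$$
Move input token $j$ at unit speed along a segment in the unit ball, and put $\delta_i^t=\|\dot y_i^t\|$. Then $\delta^0$ is the coordinate vector $\mathbf e_j$. The segment has length at most $2$, so $\operatorname{Inf}_j\le2\sup\delta_N^T$.

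**Lemma A.1.** *For all $i,t$,*
$$\delta_i^{t+1}\le\sum_kA_{ik}^{(t)}\big(1+\beta\|y_k^t-y_i^{t+1}\|\big)\delta_k^t+\beta v_i^t\delta_i^t.$$

*Proof.* Write $\bar y=y_i^{t+1}$ and omit the layer index. Differentiating (1) gives
$$\dot{\bar y}=\sum_kA_{ik}\dot y_k+\sum_kA_{ik}\big(y_iM\dot y_k^\top+\dot y_iMy_k^\top\big)(y_k-\bar y).$$
Since $\sum_kA_{ik}(y_k-\bar y)=0$, we may replace $\dot y_iMy_k^\top$ by $\dot y_iM(y_k-\bar y)^\top$. Now take norms. ∎

Under the causal mask, $\delta_i^t=0$ for $i<j$. On the indices $j,\dots,N$, let $U$ be the lower triangular matrix with $U_{ik}=1/i$ for $k\le i$. Lemma A.1 and (2) give
$$\delta^{t+1}\le(\lambda_tI+\Gamma U)\delta^t,\qquad\lambda_t=\beta\max_{i\ge j}v_i^t\le\beta,\qquad\Gamma=(1+2\beta)e^{2\beta}. \tag{4}$$

**Lemma A.2.** *For $0<z\le j/2$, the vector $w=\sum_{t\ge0}z^tU^t\mathbf e_j$ satisfies $w\ge\mathbf e_j$, $Uw\le w/z$, and*
$$w_N=\frac zN\prod_{k=j}^N\Big(1-\frac zk\Big)^{-1}\le\frac zN\Big(\frac{eN}j\Big)^{2z}.$$

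*Proof.* The spectral radius of $U$ is $1/j$, so the series converges and $w=\mathbf e_j+zUw$. This gives the first two claims. The partial sums $\sigma_i=\sum_{k=j}^iw_k$ obey $(1-z/j)\sigma_j=1$ and $(1-z/i)\sigma_i=\sigma_{i-1}$ for $i>j$. Finally, $w_N=z\sigma_N/N$, and $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$. ∎

## B Proof of Theorem 4.1

Put $a=\sqrt{1-1/\beta}$ and $\gamma=\beta-1$. The input is
$$y_i^0=(a(-1)^i,0,0)\quad(i<N),\qquad y_N^0=(aq_0,0,\beta^{-1/2}),$$
with $q_0$ chosen below. The logit from $y$ to $y'$ is $\beta(y_1y_1'+y_3y_2')$ in layer $0$ and $\beta y_1y_1'$ afterward, so $\|M_t\|=\beta$.

Write the first coordinate of $y_i^t$ as $af_i^t$, and let $q_t=f_N^t$. All logits equal $\gamma f_i^tf_k^t$, except that the bit adds $b(-1)^j$ to the logit from $N$ to $j$ in layer $0$. In particular, for $i<N$ the numbers $f_i^t$ do not depend on $q_0$, $j$ or $b$.

**The clusters persist.** Let $\eta_t=\max_{i<N}(1-(-1)^if_i^t)$, so that $\eta_0=0$. Suppose $\eta_t\le1/\gamma$. Context logits are then at least $\gamma-2$ between equal parities and at most $2-\gamma$ between opposite parities. A context token sees at most twice as many tokens of the opposite parity as of its own, so it gives them total weight at most $2e^{4-2\gamma}$. Hence $\eta_{t+1}\le\eta_t+4e^{4-2\gamma}$. The bound on $T$ gives $4Te^{4-2\gamma}\le1/\gamma$, so $\eta_t\le1/\gamma$ for all $t\le T$.

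**The last token is unstable.** Without the bit, $q_{t+1}=F_t(q_t)$. Here $F_t(q)$ is the mean of $f_1^t,\dots,f_{N-1}^t,q$, with each value $f$ weighted in proportion to $e^{\gamma qf}$. Differentiating,
$$F_t'(q)=\gamma\operatorname{Var}(f)+A_{NN}\big(1+\gamma q(q-F_t(q))\big).$$
Let $\mathcal I=[-\frac1{2\gamma},\frac1{2\gamma}]$. On $\mathcal I$ the second term is nonnegative and every weight is at least $1/(eN)$. Pairing consecutive context tokens gives $\operatorname{Var}(f)\ge\frac{N-2}{eN}(1-1/\gamma)^2\ge\frac14$. Thus $F_t'\ge2$ on $\mathcal I$.

For $0\le q\le1$, even context tokens have logit at least $(\gamma-1)q$, odd ones have logit at most $-(\gamma-1)q$, and $A_{NN}=O(1/N)$. Therefore
$$F_t(q)\ge\tanh((\gamma-1)q)-1/\gamma-O(1/N).$$
So $q\ge\frac1{2\gamma}$ implies $F_t(q)\ge0.4$. Likewise, $q\le-\frac1{2\gamma}$ implies $F_t(q)\le-0.4$. By the intermediate value theorem, we can choose $q_0\in\mathcal I$ whose orbit $q_t^*$ without the bit has $q_T^*=0$. This orbit stays in $\mathcal I$.

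**The bit is amplified.** Put $s=b(-1)^j$, and let $p\in[\frac1{eN},\frac eN]$ be the value of $A^{(0)}_{Nj}$ without the bit. With the bit,
$$q_1-q_1^*=\frac{p(e^s-1)}{1+p(e^s-1)}\big((-1)^j-q_1^*\big),$$
so $b(q_1-q_1^*)\ge1/(10N)$. Afterward both orbits follow the maps $F_t$, and their difference at least doubles while $q_t\in\mathcal I$. If $q_t$ leaves $\mathcal I$ before time $T$, it leaves on side $b$, and $bq_T\ge0.4$. Otherwise $bq_T\ge2^{T-1}/(10N)$. Multiplying by $a\ge0.9$ proves the first claim.

**The rollout is small.** Under the causal mask, at least a third of the logits in each row are within an absolute constant of the row maximum. Hence $A_{ik}^{(t)}\le C/i$. Lemma A.2 with $z=T$ gives
$$P^{(T)}_{Nj}\le C^T(U^T)_{Nj}\le C^TT^{-T}(2e)^{2T}.\qquad∎$$

## C Proof of Theorem 4.2

Let $D_t$ be the diameter of $\{y_1^t,\dots,y_N^t\}$. By (2), every row gives each prefix token weight at least $e^{-2\beta}/N$. The rows therefore share mass at least $e^{-2\beta}/2$. Hence $D_t\le2(1-e^{-2\beta}/2)^t$ and $\sum_tD_t\le4e^{2\beta}$.

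Put $p=e^{2\beta}/K$, which bounds every attention weight. By Lemma A.1 and $v_i^t\le D_t^2$, we have $\delta^t\le a_t\mathbf e_j+b_t\mathbf 1$, where $a_0=1$, $b_0=0$, and
$$a_{t+1}=\beta D_t^2a_t,\qquad b_{t+1}=(1+\beta D_t)(b_t+pa_t)+\beta D_t^2b_t.$$
At layer $t$, the quantity $b_t+pa_t$ is multiplied by $1+\beta D_t+\beta D_t^2\le e^{3\beta D_t}$. Thus
$$\operatorname{Inf}_j\le2p\exp(12\beta e^{2\beta})\le\frac1N\exp(13\beta e^{2\beta}).\qquad∎$$

## D Proof of Theorem 4.3

By monotonicity, we assume here and in Appendix E that $\beta$ is a sufficiently large even integer. Fix a causal network and an input.

### D.1 Auxiliary results

**Backward walks.** The walk from token $i$ at layer $t$ starts at $Z_0=i$. Given $Z_m=z$, draw $s\in(0,z]$ with density $A^{(t-m-1)}_{z,\lceil s\rceil}$, and set
$$Z_{m+1}=\lceil s\rceil,\qquad\zeta_{m+1}=1+\ln(s/z).$$
After $m$ steps the walk is at layer $t-m$, and its **value** is $Y_m=y^{t-m}_{Z_m}$. By (1), the value is a martingale in the unit ball, with conditional variances $v_m=v^{t-m-1}_{Z_m}$. Orthogonality of increments gives, for every stopping time $\tau$,
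$$\mathbb E\Big[\sum_{m\ge\tau}v_m\ \Big|\ \mathcal F_\tau\Big]\le1. \tag{5}$$

Let $\mu$ be the law of $1$ minus a standard exponential variable. Given the past, $\zeta_{m+1}$ has density $\rho_m=zA^{(t-m-1)}_{z,\lceil s\rceil}\in[e^{-2\beta},e^{2\beta}]$ with respect to $\mu$. The first lemma splits this change of law into a mild part and a rare part.

**Lemma D.1.** *There is a probability density $\tilde\rho_m\in[\frac12,\frac32]$ with*
$$\int\tilde\rho_m^2\,d\mu\le1+C\beta^2v_m,\qquad\frac12\int|\rho_m-\tilde\rho_m|\,d\mu\le e^{5\beta}v_m.$$

*Proof.* Omit $m$, and take expectations under $\rho\,d\mu$. If $v\ge e^{-5\beta}$, take $\tilde\rho=1$.

Otherwise write $\ln\rho=\kappa+x$, where $\kappa=\mathbb E\ln\rho\ge0$. The variable $x$ is the centered logit, so $|x|\le2\beta$ and $\mathbb Ex^2\le\beta^2v$. From $\mathbb E[1/\rho]=1$ we get $e^\kappa=\mathbb Ee^{-x}\le1+e^{2\beta}\beta^2v$. Hence $\kappa^2\le\beta^2v$ and $\mathbb E(\ln\rho)^2\le2\beta^2v$.

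Let $B=\{|\rho-1|\le\frac14\}$ and $\varphi=(\rho-1)\mathbf 1_B$, and set $\tilde\rho=1+\varphi-\int\varphi\,d\mu$. The first bound follows from $\varphi^2\le C\rho(\ln\rho)^2$. Outside $B$ we have $|\ln\rho|\ge\frac15$ and $|\rho-1|\le e^{2\beta}\rho$. Since $\int(\rho-1)\,d\mu=0$,
$$\frac12\int|\rho-\tilde\rho|\,d\mu\le\int_{B^c}|\rho-1|\,d\mu\le50e^{2\beta}\beta^2v.\qquad∎$$

At each step, maximally couple $\zeta_{m+1}$ with a variable $\tilde\zeta_{m+1}$ of law $\tilde\rho_m\,d\mu$. Define the **shadow** of the walk by
$$S_m=\ln i-t+\tilde\zeta_1+\dots+\tilde\zeta_m.$$
In Lemmas D.2–D.4, all walks run for $n$ steps, and we assume
$$\beta^{-2}\le\varepsilon\le1,\qquad e^\beta\le n\le e^{\beta^3},\qquad t\ge n,\qquad i\ge e^{n^2}. \tag{6}$$

**Lemma D.2.** *With probability at least $1-C\beta^{-3}$, the walk is **regular**, meaning that:*

1. *$\sum_{m<n}v_m\le C\ln\beta$.*
2. *At most $C\varepsilon^{-2}\ln\beta$ times can be marked so that, on every interval without marks, any two values $Y_m$ are within $\varepsilon/20$.*
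3. *$\ln Z_m-(t-m)=S_m+E_m+r_m$, where $0\le r_m\le1$, $|E_m|\le e^{6\beta}$, and $E_m$ changes at most $e^{6\beta}$ times.*
4. *$\Lambda:=\prod_{m<n}\tilde\rho_m(\tilde\zeta_{m+1})\le\exp(C\beta^2\ln\beta)$.*
5. *$|S_m-S_0|\le\beta^2\sqrt m$ for $e^\beta\le m\le n$.*

*Proof.* (1) Each $v_m$ is at most $1$. Apply (5) and Markov's inequality each time the running sum passes a multiple of $3$. This gives $\mathbb P(\sum v_m>3k)\le2^{-k}$.

(2) Starting from time $0$, place a mark whenever $Y$ has moved at least $\varepsilon/40$ since the previous mark. By orthogonality of increments, the expected number of marks after any mark is at most $1600/\varepsilon^2$. So more than $k\lceil3200/\varepsilon^2\rceil$ marks occur with probability at most $2^{-k}$.

(3) Put $E_m=\sum_{l\le m}(\zeta_l-\tilde\zeta_l)$. Its expected number of changes is at most $e^{5\beta}$. Splitting the following integral at $|x|=2\beta^3$ gives
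$$\mathbb E\big[|\zeta_{m+1}-\tilde\zeta_{m+1}|\ \big|\ \mathcal F_m\big]\le\int|x|\,|\rho_m-\tilde\rho_m|\,d\mu\le4\beta^3e^{5\beta}v_m+1/n.$$
Both claims about $E_m$ now follow from (5) and Markov's inequality.

The remainder $r_m$ is the sum of the rounding terms $\ln(\lceil s\rceil/s)\in[0,1/s]$. By (2), every step has $s/z\ge e^{-n/2}$, except with probability at most $ne^{2\beta-n/2}$. In that case every $s$ is at least $e^{n^2/2}\ge n$, so $r_m\le1$.

(4) Lemma D.1 gives $\mathbb E[\Lambda\exp(-C\beta^2\sum v_m)]\le1$. Use Markov's inequality and part 1.

(5) Under the probability measure $\Lambda^{-1}d\mathbb P$, the $\tilde\zeta_m$ are independent with law $\mu$. Thus, for every measurable set $B$,
$$\mathbb P\big(\text{part 4 holds and }(\tilde\zeta_1,\dots,\tilde\zeta_n)\in B\big)\le e^{C\beta^2\ln\beta}\mu^{\otimes n}(B). \tag{7}$$
We have $\int e^{\theta x}d\mu=e^\theta/(1+\theta)\le e^{\theta^2}$ for $|\theta|\le\frac12$. By Chernoff's bound, part 5 fails under $\mu^{\otimes n}$ with probability at most $2ne^{-\beta^4/4}$. Now apply (7). ∎

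**Lemma D.3.** *Suppose $\|y_i^t-y_{i'}^t\|\ge\varepsilon$, and run independent walks from these two tokens. Condition on both being regular and on $\|Y_m-Y_m'\|\ge\varepsilon/2$ for all $m\le n$. Then their shadow increments have joint density at most $e^L$ with respect to $\mu^{\otimes2n}$, where $L=C\beta^2\ln\beta$.*

*Proof.* Project $Y_m-Y_m'$ onto its initial direction. The resulting martingale starts at $\varepsilon$ or higher and never exceeds $2$. By optional stopping, it stays at least $\varepsilon/2$ with probability at least $\varepsilon/4$. The conditioning event therefore has probability at least $\varepsilon/4-C\beta^{-3}\ge\beta^{-2}/8$. Apply (7) to each walk and divide by this probability. ∎

The **gap** between two walks is the difference of their shadows at a common layer. Put $D=\lceil2e^{6\beta}\rceil$. A *sweep* visits the intervals $[k,k+1)$, $k=-D,\dots,D$, in this order. A **tour** consists of $\lceil e^{7\beta}\rceil$ successive sweeps.

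**Lemma D.4.** *Take two regular walks, possibly started at different layers, and a range of layers that both traverse before step $n$. If their values stay at least $\varepsilon/10$ apart on this range, their gap completes no tour there.*

*Proof.* Suppose it completes a tour. At most $2e^{6\beta}$ sweeps contain a change of $E$ or $E'$. In each other sweep, the gap comes within $1$ of $E'-E$. By part 3, the two positions $z\le z'$ at that layer satisfy $z'\le e^2z$.

By (2), both attention rows then give each $k\le z$ weight at least $e^{-2\beta-2}/z$. Let $y_k$ denote the tokens one layer below. The conditional variances of the two walks satisfy
$$v+v'\ge\frac{e^{-2\beta-2}}z\sum_{k\le z}\big(\|y_k-Y\|^2+\|y_k-Y'\|^2\big)\ge\frac{e^{-2\beta-2}}2\|Y-Y'\|^2\ge e^{-3\beta}.$$
This occurs at $e^{7\beta}/2$ or more distinct layers, contradicting part 1. ∎

If all shadow increments are independent with law $\mu$, a gap is a random walk with step density $\frac12e^{-|x|}$.

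**Lemma D.5.** *Let $G_m$ be such a random walk.*

1. *It fails to complete a tour within $h$ steps with probability at most $e^{30\beta}(1+|G_0|)/\sqrt h$.*
2. *Let $G_0>0$, $\omega\ge1$ and $h\ge\max(\beta^2\omega^2,e^{70\beta})$. The probability that $\frac1h\sum_{m<h}G_m\le\omega$ and no tour is completed within $2h$ steps is at most $e^{-\beta}$.*

*Proof.* We use the standard first-passage bound: the probability of not passing a level at distance $x$ within $h$ steps is at most $C(1+x)/\sqrt h$ (Lawler & Limic, 2010, Section 5.1). By memorylessness, the overshoot is standard exponential and independent of the passage time.

(1) Consider a unit interval at distance $x$. A passage over its nearer endpoint lands inside it with probability $1-1/e$. Otherwise the walk lands at an exponential distance on the other side and tries again. Allot $h2^{-k}$ steps to attempt $k$. The interval is then missed for $h$ steps with probability at most
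$$\sum_{k\ge1}e^{1-k}\,C(2+x)2^{k/2}/\sqrt h\le C(1+x)/\sqrt h.$$
A tour has at most $e^{14\beta}$ targets. Each is within $2D+2+|G_0|$ of the previous target or the starting point. Divide the time equally among them and take a union bound.

(2) If the walk becomes nonpositive before time $h$, apply part 1 from that moment. This case has probability at most $2e^{-5\beta}$.

Otherwise the walk lies in $(0,2\omega]$ at $h/2$ or more of the times $m<h$. From any such time, it is negative $\lceil\omega^2\rceil$ steps later with probability at least $c$, by the central limit theorem. Staying positive requires at least $\beta^2/4-1$ successive disjoint trials of this kind to fail. This has probability at most $(1-c)^{\beta^2/4-1}$. ∎

### D.2 Few layers can amplify

Set $\varepsilon=1/(2\sqrt\beta)$. Call layer $t$ **rough** if two tokens with positions in $[e^{-5\beta}N,N]$ are at least $\varepsilon$ apart at that layer. For a large absolute constant $C_1$, put
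$$J=\lceil C_1\beta\ln\beta\rceil,\qquad g=\beta^4,\qquad R=g^{4J+1},\qquad n=3\beta^6g^{8J}.$$
Then $\beta R\le n=\exp(O(\beta\ln^2\beta))$.

**Lemma D.6.** *If $N\ge e^{2n^2}$, any $\beta R$ consecutive layers $t\ge n$ include fewer than $R$ rough layers.*

*Proof.* Suppose they include $R$ rough layers. Call these *sources* and list them in increasing order. At each source, start two walks from tokens witnessing roughness, conditioned as in Lemma D.3. Do this independently across sources. Condition (6) holds, and the joint law of all shadow increments has density at most $e^{RL}$ with respect to independent $\mu$-increments. We exhibit an event that is certain under the first law and has probability below $e^{-RL}$ under the second.

**Groups and windows.** Use the $J$ scales $a=g^{2\ell}$, where $J<\ell\le2J$. At scale $a$, cut the list of sources into blocks of $ga$ consecutive entries. Split each block by index modulo $a$ into *groups* of size $g$. Sources in one group are at least $a$ layers apart.

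The spans of the blocks sum to at most $\beta R$. So at least half the groups at each scale span at most $2\beta ga=2\beta^5a$ layers. Call these groups *short*. Put
$$h_0=(a/\beta^3)^2,\qquad h=(\beta^3a)^2,\qquad\omega=\beta^2a.$$
The *window* of a short group starts $h_0$ layers below its lowest source and runs downward for $2h$ steps. Each walk of the group traverses the window at step numbers in $[h_0,3h)$. These ranges are disjoint for different scales and lie in $[e^\beta,n)$. Groups and windows are deterministic.

A shadow from source $t$ starts within $5\beta$ of $\ln N-t$. Part 5 of Lemma D.2 therefore gives two facts about a short group.

- At the start of the window, each walk has taken at most $2h_0$ steps, so its shadow has moved at most $\sqrt2a/\beta$. Shadows from different sources are still in their initial order.
- Throughout the window, any two shadows differ by at most $2\beta^5a+5\beta+2\beta^2\sqrt{3h}\le6\beta^5a$.

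**Steady sources.** Call a source *steady* at a scale if neither of its walks has a mark in $[h_0,3h)$. Each source has at most $C\beta\ln\beta$ marks. For large $C_1$, it is therefore unsteady at no more than $J/8$ scales.

There are $RJ/g$ groups over all scales. At most a quarter of them have more than $g/2$ unsteady sources. Hence at least $RJ/(4g)$ groups are short and have at least $g/2$ steady sources.

**Clashes.** In such a group, consider two walks from different steady sources, and orient their gap to be positive at the start of the window. Say that they *clash* if:

- their values at the start of the window are at least $\varepsilon/4$ apart, and
- their gap averages at most $\omega$ over the first $h$ layers of the window.

Any $g/4$ steady sources contain a clash. To see this, order them by their shadows. The two values of each source are at least $\varepsilon/2$ apart, so we can choose one walk per source with consecutive values at least $\varepsilon/4$ apart. The consecutive gaps telescope, so their averages sum to at most $6\beta^5a<(g/4-1)\omega$. One of these averages is at most $\omega$.

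Removing two sources at a time produces $g/8$ disjoint clashes in the group. In total there are at least $RJ/32$ clashes, and each walk occurs in at most one per scale.

By steadiness, the values in a clash stay at least $\varepsilon/4-\varepsilon/10$ apart throughout the window. By Lemma D.4, their gap completes no tour. Thus every clash realizes the event in part 2 of Lemma D.5.

**The probability under independent increments.** Fix a list of at least $RJ/32$ pairs of walks, each from different sources of a short group, with no walk used twice at one scale. Expose the increments in order of step number. Given the first $h_0$ increments of all walks, the events at smaller scales are determined. The events at the current scale involve disjoint walks, so they are conditionally independent. Each has conditional probability at most $e^{-\beta}$, by Lemma D.5 applied at the start of its window. Hence all the listed events occur with probability at most $e^{-\beta RJ/32}$.

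There are at most $(2g)^{2RJ}$ lists, since at each scale each walk names a partner in its group or names itself. Comparing the two laws gives
$$1\le\exp\big(RL+2RJ\ln(2g)-\beta RJ/32\big).$$
Since $L=C\beta^2\ln\beta$ with $C$ independent of $C_1$, this is false for large $C_1$ and $\beta$. ∎

### D.3 Proof of Theorem 4.3

If $N<e^{2n^2}$, the claim follows from $\operatorname{Inf}_j\le2$. So assume $N\ge e^{2n^2}$.

Let $i\ge j\ge e^{-\beta}N$. By (2), row $i$ gives total weight at most $e^{-2\beta}$ to positions below $e^{-5\beta}N$. If layer $t$ is not rough, then
$$v_i^t\le\sum_kA_{ik}^{(t)}\|y_k^t-y_i^t\|^2\le\varepsilon^2+4e^{-2\beta}\le\frac1{2\beta},$$
so $\lambda_t\le\frac12$. Apply (4) and Lemma A.2 with $z=4\Gamma$:
$$\delta_N^T\le\frac{4\Gamma}N\,e^{8\Gamma(\beta+1)}\prod_{t<T}\Big(\lambda_t+\frac14\Big).$$
Divide the layers from $n$ onward into blocks of length $\beta R$. By Lemma D.6, each complete block contributes at most $(2\beta)^R(3/4)^{(\beta-1)R}\le1$ to the product. The first $n$ layers and the last incomplete block contribute at most $(2\beta)^{2n}$. Therefore $\delta_N^T\le N^{-1}\exp(e^{C\beta\ln^2\beta})$ for every depth, network and input. ∎

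## E Proof of Theorem 4.5

**Nearby tokens agree.** Now take $\varepsilon=\beta^{-2}$ and $n=\lceil e^{3L}\rceil$. We claim that
$$\|y_i^t-y_k^t\|<\beta^{-2}\qquad\text{whenever }t\ge n\text{ and }e^{n^2}\le k\le i\le e^{4\beta}k. \tag{8}$$
Otherwise, by Lemma D.4, the conditioned pair of Lemma D.3 completes no tour. Part 1 of Lemma D.5 then gives $1\le e^Le^{30\beta}(1+4\beta)/\sqrt{n-1}$, which is false.

**Upper bound.** We may assume $j\ge e^{2n^2}$, since otherwise $\operatorname{Inf}_j\le2$ suffices. For $t\le n$, inequality (4) gives
$$\delta^t\le(\beta+2\Gamma)^n(\mathbf e_j+\mathbf 1/j). \tag{9}$$

Let $t\ge n$ and $i\ge j$. By (8), tokens with $e^{-4\beta}i\le k\le i$ lie within $\beta^{-2}$ of $y_i^t$, so their logits in row $i$ differ by at most $2/\beta$. The remaining tokens have total weight at most $e^{-2\beta}$. Hence $\beta v_i^t\le1/\beta$ and $\|y_i^{t+1}-y_i^t\|\le2\beta^{-2}$. In the sum of Lemma A.1, the coefficient of $\delta_k^t$ is therefore at most $(1+C/\beta)/i$ for $k\ge e^{-4\beta}i$. It is at most $\Gamma/i$ for every $k$.

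For a large absolute constant $C_2$, put
$$\theta=C_2/\beta,\qquad u_i=(i/j)^\theta/j,\qquad w=u+\mathbf e_j/(\beta\Gamma).$$
With $w$ in place of $\delta^t$, the right side of Lemma A.1 is at most
$$u_i\Big[\Big(1+\frac C\beta\Big)\Big(\frac1{1+\theta}+\frac1i\Big)+\Gamma e^{-4\beta}+\frac1\beta\Big]+\frac{w_i}\beta\le w_i.$$
Together with (9), this gives $\delta^t\le\beta\Gamma(\beta+2\Gamma)^nw$ for all $t$. Coordinate $N$ yields the upper bound.

**Lower bound.** Take $M_t=0$, so that $\operatorname{Inf}_j\ge(U^t)_{Nj}$ for every $t$. The backward walk from $N$ has $\mathbb E[Z_t-1]=(N-1)2^{-t}$. Thus $(U^t)_{N1}\to1$, which settles $j=1$.

For $j\ge2$, the same identity gives $(U^t)_{Nj}\le N2^{-t}$. Lemma A.2 with $z=1$ gives $\sum_t(U^t)_{Nj}=1/(j-1)$. The terms with $t>\lceil2\log_2N\rceil+1$ sum to at most $1/(2N)$, so one of the earlier terms is at least $c/(j\ln N)$. ∎
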